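# Almost All Trains Can Be Marshalled Optimally in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Train Marshalling Problem (TMP) asks for the least number of classification tracks with which the $n$ railcars of a train can be grouped by their $t$ destinations. It is NP-hard, and the known exact algorithms are exponential in $t$ or in the number of tracks. We give a randomized polynomial-time algorithm that, on all but a vanishing fraction of the instances with $n$ railcars, finds an optimal solution with probability tending to one. On these instances the optimum is the value of an explicit linear program, rounded up, so optimality is certified. The result holds for a uniformly random order of the railcars whenever no destination has more than $t^\delta$ railcars and at least $t^{1-\delta}$ destinations have four or more, where $\delta>0$ is a small absolute constant. Under the same assumptions we prove a central limit theorem for the optimum.

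## I. Introduction

A shunting yard regroups an inbound train by sending its railcars, one at a time, to parallel classification tracks. The contents of the tracks are then coupled one after another. The railcars with a common destination form a *block*, and each block must be contiguous in the outbound train. The TMP asks for the least number $k_{\rm opt}$ of tracks with which this can be done.

Dahlhaus et al. proved that the TMP is NP-hard [1], and a 2-approximation was given in [2]. Beygang et al. studied lower bounds and the online problem [3]. Brueggeman et al. showed that solvability with $k$ tracks can be decided in time $2^{O(k)}\mathrm{poly}(n)$ [4]. Rinaldi and Rizzi obtained time $O(nkt^22^t)$ by inclusion-exclusion [5]. Falsafain and Tamannaei solved the optimization version in time $O(nt2^t)$ by dynamic programming [6].

Random trains are the usual test instances, both for exact methods [6] and for heuristics [7]. On the random instances of [6], the running time grows exponentially with $t$. This raises the question of whether exponential time is needed for a typical train.

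In this paper we show that it is not, provided the blocks are not too large and enough of them have at least four railcars (Theorem 2). For such random trains, with probability tending to one, $k_{\rm opt}=\lceil\lambda\rceil$ for the value $\lambda$ of a linear program, and an optimal solution is found in polynomial time. The assumptions cover a uniformly random instance with $n$ railcars.

The linear program is essentially the relaxation of minimum-congestion hypergraph embedding in a cycle [8], [9], a problem that has an approximation scheme [10]. Repairing a rounded solution with variables of small reduced cost is an idea of Dyer and Frieze [11], developed in [12], [13]. Those works give polynomial time for random integer programs with a fixed number of constraints. Here the number of constraints grows with $t$, and the columns are highly structured. We also adapt a concentration argument of Chatterjee [14]. Our "peaks" are a discrete analogue of the contact sets of Abramson and Evans [15].

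Section II formulates the problem and states the main theorem. Section III develops and analyzes the algorithm. Section IV derives consequences for typical trains, and Section V concludes.

## II. Notations and Problem Statement

An instance is a triple $(n,t,\mathcal B)$, where $\mathcal B$ is a partition of $[n]$ into $t$ blocks. We use Knuth's formulation [1], [6]. A solution with $k$ tracks places each railcar at an occurrence of its index in the concatenation of $k$ copies of $\langle1,\dots,n\rangle$, so that different blocks span disjoint intervals.

Put the railcars, in order, at distinct nonzero points of the circle $\mathbb T=\mathbb R/\mathbb Z$. We write $|I|$ for the length of an arc. A *gap* of a block $B$ is a component of $\mathbb T\setminus B$. A *selection* $x$ assigns to each block a probability distribution $(x_{B,g})$ on its gaps. If $x$ is integral, the complement of the chosen gap is the *span* of the block. The *load* is
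$$f_x(z)=\sum_B\sum_{g\not\ni z}x_{B,g}.$$
The load at a point between two consecutive railcars is at most the load at either of them.

For an arc $J$, possibly empty, let $\mathrm{LP}(J)$ be the linear program
$$\lambda_J=\min_x\ \max_{\text{railcars }p}\ \big(f_x(p)+\mathbf 1_J(p)\big).$$
The value $\lambda=\lambda_\varnothing$ depends only on the instance. By duality,
$$\lambda_J=\max_\mu\Big(\mu(J)+\sum_B\big(1-\max_g\mu(g)\big)\Big),\tag{1}$$
where $\mu$ ranges over probability measures on the railcars. For $J=\varnothing$ we may allow all probability measures on $\mathbb T$. For an optimal pair $(x^*,\mu)$, each block uses only gaps of maximum $\mu$-measure, and every atom of $\mu$ is a tight constraint.

Let $x$ be integral with $f_x\le k$. The components of the open set $\{f_x<k\}$ are the *free intervals*. The points just before and just after a span are free. We define a graph $\mathcal G$ on the free intervals by letting each span join the two intervals that contain these points.

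**Lemma 1.** Always $k_{\rm opt}\ge\lceil\lambda\rceil$. For $x$ as above, the free intervals and spans of any one component of $\mathcal G$ cover $\mathbb T$. If $\mathcal G$ is connected and $f_x(0)<k$, a solution with at most $k$ tracks can be found in polynomial time.

*Proof.* Wind a solution around the circle. Each block covers the complement of one of its gaps, and each railcar is covered at most once per track. This proves the lower bound.

Next, put a node between every two consecutive railcars, one of them at $0$. Each span gives a directed edge from the node before it to the node after it. Add $k-f_x(p)$ idle edges across each railcar $p$. Every railcar is now crossed $k$ times, so in-degrees equal out-degrees. Apart from isolated nodes, the components of this digraph correspond to those of $\mathcal G$. Each contains a directed cycle, which winds around $\mathbb T$. If there is only one component, an Euler tour from $0$ winds $k$ times and gives a placement. ∎

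**Example.** Let $\mathcal B=\{\{1,3,5\},\{2,6,8\},\{4,7,9\}\}$, as in [6]. The uniform measure on the railcars gives $\lambda\ge17/9$. The spans from 1 to 5, from 6 to 2, and from 4 to 9 can be traversed in two turns. Hence $k_{\rm opt}=\lceil\lambda\rceil=2$.

A *random train* with prescribed block sizes is a uniformly random ordering of its railcars.

**Theorem 2.** There are an absolute constant $\delta>0$ and a randomized polynomial-time algorithm with the following properties. On every instance, the algorithm either reports failure or returns an optimal solution, with $\lceil\lambda\rceil$ tracks. If every block has at most $t^\delta$ railcars, and at least $t^{1-\delta}$ blocks have at least four, then on a random train it fails with probability $O(t^{-\delta})$.

The algorithm draws $n$ uniform points of $\mathbb T$ and assigns them, in sorted order, to the railcars. We may therefore regard each block as an independent sample of uniform points. Put
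$$L=t^\delta,\qquad r=t^{1/3},\qquad \rho=r^{1/300},\qquad \eta=\rho^{-1/2}.$$
We write $X\lesssim Y$ if $X\le L^CY$ for an absolute constant $C$. We choose $\delta$ so small that each of the finitely many such factors is below $\rho^{1/10}$, and we take $t$ large. "With high probability" (w.h.p.) means with probability $1-O(t^{-\delta})$. "With overwhelming probability" (w.o.p.) means with probability $1-O(t^{-C})$ for every $C$. For $X\ge0$, Markov's inequality turns $\mathbb EX\lesssim Y$ into $X\lesssim Y$ w.h.p.

## III. A Linear Programming Approach to the Train Marshalling Problem

We first show that the dual optimum is nearly uniform and that only $\lesssim r$ constraints matter. Rounding then creates $\lesssim r$ unit errors. Each error can be removed at a price $\lesssim1/r$ in average load, which is slightly too expensive. The main step, Lemma 9, reduces the number of errors to $\lesssim r/\rho$ at a negligible price.

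### A. Regularity of a Random Train

Let $W$ be the load when every block chooses its longest gap. The *margin* of a block is the difference between its two largest gap lengths; it is infinite for a singleton. A block of size at least two is *$s$-critical* if its margin is at most $s$ or its longest gap has length at least $1-s$.

Some size $m\ge4$ is shared by at least $t/L^2$ blocks. Call these blocks *standard*, and put $\ell=\min\{0.4,\,10(\ln m)/m\}$. A standard block *displays* one or two given arcs if they are among its gaps and its other gaps are shorter than $0.9\ell$.

Fix the first two, three or four railcars of a standard block at the ends of one arc, or of two disjoint open arcs, with lengths in $[\ell,1.2\ell]$. Then
$$\Pr(\text{the block displays these arcs})\gtrsim1.\tag{2}$$
Indeed, if $\ell=0.4$, then $m$ is bounded. It suffices that the other railcars avoid the two arcs or, for one arc, fall within $0.05$ of the middle of its complement. If $\ell<0.4$, they avoid the arcs with probability at least $(1-2.4\ell)^m\ge m^{-90}$. Given this, each arc of length $\ell/3$ in the complement is missed with probability at most $m^{-3}$, and at most $m$ such arcs need to be hit.

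**Lemma 3.** There is $\Lambda=L^{C_0}\ge100/\ell$, with $C_0$ absolute, such that w.o.p. the following hold for all arcs $I,I',I''$ and all $s\ge1/r$.

(a) $|W(p)-W(q)|\le\Lambda(1+\sqrt{t|I|})$ for $p,q\in I$.

(b) $I$ contains at most $\Lambda(1+ts|I|)$ railcars of $s$-critical blocks.

(c) At most $\Lambda(1+ts|I||I'|)$ blocks of size at least three and margin at most $s$ have one railcar in $I$ and another in $I'$.

(d) Suppose that all arcs $(a,b),(b,c)$ with $a\in I$, $b\in I'$, $c\in I''$ have lengths in $[\ell,1.2\ell]$. Then at least $t|I||I'||I''|/\Lambda-\Lambda$ blocks display such a pair. For a single arc $(a,b)$, the corresponding bound is $t|I||I'|/\Lambda-\Lambda$.

*Proof.* In (a), the blocks contribute independent terms in $[-1,1]$. These are centered, by rotation invariance, and nonzero with probability at most $2|I|$.

In a block of size at least three, the difference of two gap lengths is, modulo 1, an integer linear form in at least three positions. Given two positions, the margin is therefore at most $s$ with probability at most $2L^4s$. Likewise, given one position, any block is $s$-critical with probability $\lesssim s$. This bounds the expectations in (b) and (c), and (2) bounds those in (d).

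Now apply Bernstein's inequality and a union bound, over dyadic $s$ and arcs with ends in a grid of mesh $t^{-2}$. W.o.p. each grid arc contains at most $L$ railcars, so the bounds extend to all arcs. ∎

Let $z\in\mathbb T$, $h\in[\ell,1.1\ell]$ and $\Lambda/r\le s\le\ell/100$. A *right $(z,h,s)$-pivot* is a block displaying $(a,b),(b,c)$ with
$$a\in z-h-s\,(0.8,0.9),\quad b\in z-s\,(0.1,0.2),\quad c\in z+h+s\,(0.1,0.2).$$
Its longest gap is $(a,b)$, and its margin lies between $0.2s$ and $0.6s$. *Left pivots* are the mirror images in $z$. By (d), there are at least $ts^3/\Lambda^2$ pivots of each kind.

### B. The Dual Optimum Is Nearly Uniform

For a probability measure $\nu$ on $\mathbb T$, let $u_\nu$ be the periodic function of mean zero with
$$\nu((y,z])=z-y+u_\nu(z)-u_\nu(y).$$
Then $F_\nu(z)=z+u_\nu(z)$ is nondecreasing. Its generalized inverse carries Lebesgue measure to $\nu$ and moves points by at most $\sup|u_\nu|$. Thus $|u_\nu|\le s$ implies
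$$\Big|\int f\,d\nu-\int f\,dz\Big|\le\operatorname{osc}_sf:=\sup_{\operatorname{dist}(p,q)\le s}|f(p)-f(q)|.\tag{3}$$
Put $\varepsilon=2\Lambda^{50}/r$. Let $\mathcal K$ be the set of probability measures with $|\nu(I)-|I||\le\varepsilon$ for all arcs $I$.

**Lemma 4.** If the conclusions of Lemma 3 hold, then for every $J$, every dual optimum $\mu$ of $\mathrm{LP}(J)$ belongs to $\mathcal K$.

*Proof.* Let $x^*$ be a primal optimum with load $f^*$. Put $u=u_\mu$ and $M=\sup|u|\le1$. Suppose that $M\ge\Lambda^{50}/r$.

*Step 1: $u$ is small on average.* We have $\int f^*dz\le\lambda_J\le1+\int W\,d\mu$. By (3) and Lemma 3(a),
$$\Omega:=\sum_{B,g}x^*_{B,g}\big(\max_{g'}|g'|-|g|\big)=\int(f^*-W)\,dz\le2\Lambda\sqrt{tM}.$$
Let $s=M/\Lambda^{20}$, and take $(z,h)$ uniform in $\mathbb T\times[\ell,1.1\ell]$. Call $(z,h)$ *spoiled* if no right $(z,h,s)$-pivot gives positive weight to its longest gap. A pivot giving no weight to that gap contributes at least $s/5$ to $\Omega$. It is a pivot for a set of pairs of area at most $s^2/100$. Hence the spoiled pairs have probability at most $\Lambda^3\Omega/(ts^2)\le\Lambda^{-20}$.

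For any other pair, $\mu((z,z+h])\le\mu((z-h-s,z])$, that is,
$$D:=u(z+h)-2u(z)+u(z-h-s)\le s.$$
Since $\mathbb ED=0$ and $|D|\le4M$, we get $\mathbb E|D|\le10M\Lambda^{-20}$ and $\mathbb ED^2\le40M^2\Lambda^{-20}$.

The Fourier multiplier taking $u$ to $D$ has modulus at least $1-\cos2\pi jh$ at frequency $j$. For $j\ne0$, the average of this over $h$ is at least $\Lambda^{-2}$. Parseval's identity gives $\|u\|_2^2\le M^2\Lambda^{-15}$.

Cut $\mathbb T$ into equal closed arcs of length between $M/100$ and $M/50$. Call one *bad* if $|u|$, or a left limit of $|u|$, exceeds $M/10$ on it. As $F_\mu$ is monotone, $|u|\ge M/20$ throughout a neighbor of each bad arc. So the bad arcs have total length at most $\Lambda^{-14}$.

*Step 2: the load increases after a maximum of $u$.* After reflecting the circle if necessary, $u(p)=M$ at an atom $p$ of $\mu$. Put $\sigma=M/\Lambda^5$, $q=p+\sigma$ and $I=(p,q)$. On $I$ we have $u\ge M-\sigma$. Let $d_B\in[-2,2]$ be the contribution of $B$ to
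$$(f^*-W)(q)-(f^*-W)(p).$$
We disregard the at most two blocks with a railcar at $p$ or $q$. Then $d_B=0$ unless $B$ has margin at most $4M$ and a railcar in $I$. Such blocks are of three kinds.

- $B$ has size two. Then $d_B<0$ forces the margin to be at most $2\sigma$. By Lemma 3(b), this happens for at most $3t\sigma M\Lambda^{-4}$ blocks.
- $B$ has size at least three and a second railcar in a bad arc. By Lemma 3(c), there are at most $5t\sigma M\Lambda^{-13}$ such blocks.
- Otherwise, $\mu(g)-|g|$ is at least $0.8M$ for the gap ending in $I$, at most $-0.8M$ for the gap starting in $I$, and in $[-M/5,M/5]$ for all other gaps. These gaps contribute $+1$, $-1$ and $0$, respectively, to the increase in load from $p$ to $q$. A gap used by $x^*$ has $\mu(g)-|g|$ at least as large as the longest gap has. Hence $d_B\ge0$.

Now apply Lemma 3(d) with $c\in I$. Let $b$ range over at least $9/M$ disjoint arcs of length $\ell M/100$, at distance between $\ell$ and $1.1\ell$ before $p$. For each of them, restrict $a$ to an arc of the same length so that $0<(b-a)-(c-b)<M/50$. This gives at least $4t\sigma M\Lambda^{-3}$ blocks. Those of the third kind must choose $(b,c)$, so they have $d_B=1$.

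Altogether $\sum_B d_B\ge t\sigma M\Lambda^{-3}\ge\Lambda^{67}\sqrt{tM}$. By Lemma 3(a), $f^*(q)>f^*(p)+1\ge\lambda_J$, a contradiction. ∎

From now on, $J$ is a fixed half-open arc of length $\eta$. We put $H_x=f_x+\mathbf 1_J$ and $k=\lceil\lambda\rceil$. The pair $(x^*,\mu)$ is optimal for $\mathrm{LP}(J)$, with $x^*$ a vertex solution.

**Lemma 5.** W.h.p., $\lambda_J\le k$.

*Proof.* By (1) and Lemma 4, $\lambda_J\le\lambda+\eta+\varepsilon$. Let $g_0$ be the largest gap length of one standard block; it has density at most $L^2$. Resample this block, obtaining $\tilde g_0$ and $\tilde\lambda$. W.o.p. both trains have their dual optima in $\mathcal K$. Then (1) shows that $\lambda$ is within $2\varepsilon$ of $\tilde\lambda+\tilde g_0-g_0$. Since $g_0$ is independent of $\tilde\lambda+\tilde g_0$, the probability that $\lambda$ is within $2\eta$ of an integer is $O(L^2\eta)$. ∎

### C. Few Constraints Matter

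Let $U$ be the set of $3\varepsilon$-critical blocks. A point $z$ is *$j$-high* if
$$W(q)\le W(z)+j\Lambda^{52}\big(1+r^2\operatorname{dist}(z,q)\big)\quad\text{whenever }\operatorname{dist}(z,q)\le\varepsilon.$$
A *peak* is a 1-high railcar. Inserting or deleting at most two blocks turns a $j$-high point into a $(j+1)$-high point. Put $w_0=r^{-9/4}$ and $w_1=1/(r\rho^4)$.

**Lemma 6.** Let $Z\subseteq\mathbb T$ be a fixed union of arcs. W.h.p.:

(a) there are $\lesssim r$ peaks, and $\lesssim r|Z|$ of them lie in $Z$;

(b) $\lesssim r/\rho^2$ pairs of peaks have distance in $[w_0,w_1]$;

(c) $\lesssim r^{3/4}$ peaks are within $w_0$ of a railcar of $U$;

(d) $\lesssim r^{1/2}$ blocks have two railcars that are each within $w_0$ of a peak.

*Proof.* Let $S_i$ be a simple symmetric random walk. For $h\ge1$ and $N\le r^2/h^2$,
$$\Pr\big(S_i\le h(1+i/r)\text{ for all }i\le N\big)=O(h/\sqrt N).\tag{4}$$
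To see this, we may assume $\sqrt N\ge8h$. Stop $X_i=h(1+i/r)+1-S_i$ at the time $\sigma$ when it leaves $[1,\sqrt N/4]$, or at time $N$. Until then $X_i^2-i$ is a submartingale, so $\mathbb E\sigma\le\frac12\sqrt N\,\mathbb EX_\sigma$. Also $\mathbb EX_\sigma=h+1+(h/r)\mathbb E\sigma$. Hence $\mathbb EX_\sigma\le4h$, and Markov's inequality for $X_\sigma$ and $\sigma$ gives (4).

Fix points $z,z'$ at distance $d\in[w_0,w_1]$. We claim that, even after deleting at most two specified blocks,
$$\Pr(z\text{ is 4-high})\lesssim r^{-2},\qquad\Pr(z,z'\text{ are 4-high})\lesssim\frac{1+r^2d}{r^2(td)^{3/2}}.\tag{5}$$

Consider the window of points within $\varepsilon$ of $z$ or $z'$. A nonsingleton block outside $U$ has at most one end of its longest gap in the window. Condition on the positions of these ends, on the blocks of $U$, and on the singletons. Reflecting a block in its end shows that the signs of the corresponding steps of $W$ are independent and uniform.

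W.o.p. every subarc $I$ contains at least $t|I|/\Lambda-\Lambda$ such steps. By Lemma 3(b), the remaining blocks change $W$ across $I$ by $\lesssim1+r^2|I|$. So, on each side of a high point, the walk satisfies the event in (4) for some $h\lesssim1$ and $N\gtrsim r^2$. This gives the first bound.

For the second bound, the two outer sides give the factor $r^{-2}$. The first and last thirds of the arc between $z$ and $z'$ each give $(td)^{-1/2}$, by (4). Given all other signs, the sum over the middle third must lie in an interval of length $\lesssim1+r^2d$. This has probability $\lesssim(1+r^2d)(td)^{-1/2}$, and (5) follows.

Now condition on the blocks containing one or two given railcars, and apply (5) to the other blocks. This proves (a). The expectation in (b) is
$$\lesssim t^2\int_{w_0}^{w_1}\frac{1+r^2y}{r^2(ty)^{3/2}}\,dy\lesssim r^{5/8}+r/\rho^2.$$
The expectation in (c) is $\lesssim(t\varepsilon+t^2\varepsilon w_0)r^{-2}\lesssim r^{3/4}$.

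In the same way, w.h.p. no peak has another railcar of its own block within $w_0$. Let $\mathcal S_j$ consist of the $j$-high points and the $w_0$-neighborhoods of the $j$-high railcars. W.h.p. $|\mathcal S_3|\le s_0$, for a deterministic $s_0\lesssim r^{-5/4}$. A block counted in (d) has two railcars in the set $\mathcal S_2$ of the train without that block. This set is independent of the block and contained in $\mathcal S_3$. The expected number of blocks for which it has measure at most $s_0$ and contains two of their railcars is $\lesssim ts_0^2\lesssim r^{1/2}$. ∎

A selection is a *core selection* if every block outside $U$ chooses its longest gap.

**Lemma 7.** Assume the conclusions of Lemma 3. Then $x^*$ is a core selection, the atoms of $\mu$ are peaks, and $x^*$ has no more fractional blocks than there are peaks. Moreover, for every core selection $x$ and railcar $q$, there is a peak $p$ within $\varepsilon$ of $q$ with $H_x(q)\le H_x(p)$. The inequality is strict if $q$ is not a peak.

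*Proof.* The first claim follows from $\mu\in\mathcal K$. For a core selection, $H_x-W$ changes across a closed arc $I$ by at most $1+2N_U(I)$, where $N_U$ counts railcars of $U$. By Lemma 3(b),
$$2+4N_U(I)\le\Lambda^{52}(1+r^2|I|).$$
Thus every tight railcar is a peak. The number of fractional blocks at a vertex is at most the number of tight railcars.

The railcar $q$ lies between two consecutive atoms $p',p''$ of $\mu$, whose distance is at most $\varepsilon$. Let $p$ be any railcar maximizing $H_x$ on $[p',p'']$. It suffices to show that $p$ is a peak. For railcars in $[p',p'']$, the required inequality follows from the maximality of $H_x(p)$. For a railcar beyond $p''$, compare it with $p''$ using $H_{x^*}$, and compare $p''$ with $p$ using $H_x$. The other side is symmetric. ∎

### D. A Smooth, Nearly Optimal Dual Measure

We will need many blocks whose two best gaps differ in measure by much less than $1/r$. Membership in $\mathcal K$ does not give this, since the values of $F_\mu$ could lie near lattices of spacing about $1/r$. We therefore construct an auxiliary measure, which is used only in the analysis.

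Put $Q_0=\lceil\rho^2\rceil$, $Q=Q_0^2$ and $A_j=[j/Q,(j+1)/Q)$. Call $\nu\in\mathcal K$ *smooth* if the following holds for all signs and all independent $z_1,z_2,z_3$, each uniform on some $A_j$: the distribution functions of $\sum\pm F_\nu(z_i)$ and $\sum\pm z_i$ differ by at most $1/(r\rho^{15})$. Define
$$\Phi(\nu)=\sum_B\big(\max_g|g|-\max_g\nu(g)\big).$$
Form a *copy* of the train by resampling each block of $U$, conditionally on its being $3\varepsilon$-critical. The copy is again a random train.

**Lemma 8.** There is $\nu\in\mathcal K$, depending only on the copy, such that w.o.p. $\nu$ is smooth and $\Phi(\mu)-\Phi(\nu)\lesssim r\rho^{-26}$.

*Proof.* Let $\tilde\Phi$ be the function $\Phi$ of the copy, and put $\gamma=\rho^{-26}$. Let $\nu$ maximize
$$\Theta(\nu)=\tilde\Phi(\nu)-\gamma t\|u_\nu\|_2^2$$
over $\mathcal K$. This set is convex and weakly compact, and $\tilde\Phi$ is concave and upper semicontinuous. So the maximizer exists, is unique, and satisfies
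$$\Theta(\nu)-\Theta(\nu')\ge\gamma t\|u_\nu-u_{\nu'}\|_2^2\qquad(\nu'\in\mathcal K).\tag{6}$$

*Near-optimality.* The penalty is at most $\gamma t\varepsilon^2\lesssim\gamma r$. It therefore suffices to show that $\sup_{\mathcal K}|\Phi-\tilde\Phi|\lesssim r^{2/3}$ w.o.p.

Let $q=\lceil r^{4/3}\rceil$. Classify measures $\nu'$ by the monotone sequence $\lfloor q\nu'([0,j/q])\rfloor$, $0\le j\le q$. There are at most $4^{q+1}$ classes. For two measures in one class, take the largest difference of their distribution functions on each grid arc. These $q$ numbers have sum at most 2. In either train, each grid arc contains $\lesssim r^{2/3}$ railcars of $U$. So $\Phi-\tilde\Phi$ varies by $\lesssim r^{2/3}$ within a class.

Given the index set $U$, the value of $\Phi-\tilde\Phi$ at a fixed measure is a sum of $|U|\lesssim r^2$ independent symmetric terms bounded by $2\varepsilon$. By Hoeffding's inequality, w.o.p. it is at most $10\varepsilon\sqrt{|U|q}\lesssim r^{2/3}$ in absolute value at a fixed representative of every class.

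*Concentration.* Let $\psi$ be a fixed real function on $\mathcal K$ that is 1-Lipschitz with respect to $\|u_{\nu'}-u_{\nu''}\|_2$. Let $\psi_0$ be a median of $\psi(\nu)$. The supremum of $\Theta$ over a fixed subset of $\mathcal K$ changes by at most $2\varepsilon$ when one block is changed. By the bounded differences inequality [16], it is w.o.p. within $L\varepsilon\sqrt t$ of its mean.

The suprema over $\mathcal K$ and over $\{\psi\le\psi_0\}$ coincide with probability at least $1/2$. Hence w.o.p. they differ by at most $4L\varepsilon\sqrt t\lesssim r^{1/2}$. The same holds for $\{\psi\ge\psi_0\}$. By (6), w.o.p.
$$|\psi(\nu)-\psi_0|\lesssim\big(r^{1/2}/(\gamma t)\big)^{1/2}=\rho^{13}r^{-5/4}.$$
Since $\psi$ has range at most $2\varepsilon$, we may replace $\psi_0$ by $\mathbb E\psi(\nu)$.

*Smoothness.* Let
$$\varphi_j(\xi)=Q\int_{A_j}e^{i\xi F_\nu(z)}dz,\qquad\varphi_j^0(\xi)=Q\int_{A_j}e^{i\xi z}dz.$$
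The first has Lipschitz constant $|\xi|\sqrt Q$ in the above sense. By rotation invariance and uniqueness, the law of $u_\nu(z)$ does not depend on $z$. It has mean zero and is supported in $[-\varepsilon,\varepsilon]$. Thus $\mathbb E\varphi_j=\varphi_j^0\,\mathbb Ee^{i\xi u_\nu(0)}$. As $|\varphi_j^0|\le2Q/|\xi|$, this differs from $\varphi_j^0$ by at most $Q|\xi|\varepsilon^2$. So w.o.p.
$$|\varphi_j(\xi)-\varphi^0_j(\xi)|\lesssim|\xi|\rho^{15}r^{-5/4}\quad\text{for all }j\text{ and }|\xi|\le\Xi:=r\rho^{20}.$$
A union bound over a grid of frequencies suffices here, because $(\varphi_j-\varphi_j^0)/\xi$ is $O(1)$-Lipschitz in $\xi$.

Let $X$ be $F_\nu(z)$ or $z$, with $z$ uniform on $A_j$, and let $X'$ be an independent copy. Every interval of length $1/\Xi$ has probability at most $3Q\varepsilon$ under $X$. Its characteristic function $\varphi$ therefore satisfies
$$\int_{-\Xi}^{\Xi}|\varphi|^2\le e\int|\varphi|^2e^{-\xi^2/\Xi^2}d\xi=e\sqrt\pi\,\Xi\;\mathbb Ee^{-\Xi^2(X-X')^2/4}=O(\Xi Q\varepsilon).$$

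We use Esseen's inequality [17, XVI.3]. If two laws have characteristic functions $\chi,\chi^0$, and the second has density at most $Q$, their distribution functions differ by
$$O\Big(\int_{-\Xi}^{\Xi}\frac{|\chi-\chi^0|}{|\xi|}\,d\xi+\frac Q\Xi\Big).$$
Telescope the difference of the two triple products, and apply Cauchy–Schwarz to the two remaining factors in each term. The result is $\lesssim\rho^{39}r^{-5/4}+\rho^{-16}/r$, which is less than $1/(r\rho^{15})$. ∎

### E. Rounding With Few Errors

We first choose a sparse set $Z$. Consider the following indices modulo $Q$: the multiples of $Q_0$, and the strings of $Q_0$ consecutive indices that start at the multiples of $\lfloor\ell Q/100\rfloor$ in $[0,Q)$. Let $Z$ be the union of the corresponding arcs $A_j$. Then $|Z|\lesssim\rho^{-2}$.

For each $j$, choose a multiple $j_b$ of $Q_0$ with $j_b-j$ within $Q_0$ of $1.05\ell Q$. In the string nearest to $j_b+Q/2$, choose $j_d\equiv j_b-j\pmod{Q_0}$. Put $j_c=j_d-j_b+j$. A quadruple
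$$(a,b,c,d)\in A_j\times A_{j_b}\times A_{j_c}\times A_{j_d}$$
has *type $j$*. For such a quadruple, $b,c,d\in Z$, and $(a,b),(c,d)$ are disjoint arcs with lengths in $[\ell,1.2\ell]$.

List the peaks cyclically as $p_1,p_2,\dots$. The closed arcs $[p_i,p_{i+1}]$ are the *cells*. By Lemma 7, each has length at most $\varepsilon$. For a function $f$, let $\partial f=(f(p_{i+1})-f(p_i))_i$. By Lemma 6(a), the number $n_Z$ of cells meeting $Z$ is $\lesssim r/\rho^2$.

Group the peaks into *runs* by joining the two ends of each cell that contains no railcar of $U$. On a run, $H_{x^*}$ has constant fractional part. For each run draw an independent uniform $\omega\in[0,1)$, and give its peaks the targets
$$T(p)=\lfloor H_{x^*}(p)+\omega\rfloor.$$
By Lemma 5, $T\le k$. Also let each block choose a gap independently according to $x^*$, obtaining an integral selection $x_0$.

The error $e=\partial(H_{x_0}-T)$ is an integer vector. It vanishes on cells without a railcar of $U$. Given the train, the fractional blocks and the runs each contribute one term, so that
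$$e\text{ is a sum of }\lesssim r\text{ independent centered vectors of }\ell_1\text{-norm at most }4.\tag{7}$$

A *flip* $v$ moves a block of margin at most $3\varepsilon$ from a gap $g$ with $x^*_{B,g}=1$ to a gap $g'$. We require that $g,g'$ be its two longest gaps, with four distinct ends, at least three of which lie in $Z$. Each block has at most one flip. The load changes by $\Delta_v=\mathbf 1_g-\mathbf 1_{g'}$, and we put
$$\operatorname{cost}(v)=\int\Delta_v\,d\mu\in[0,5\varepsilon].$$
Each of the four ends contributes $\pm1$ to $\partial\Delta_v$, in a cell containing that end. For weights $y_v\in[0,1]$, define
$$\Psi(y)=\Big\|e+\sum_vy_v\,\partial\Delta_v\Big\|_1+\frac1\varepsilon\sum_vy_v\operatorname{cost}(v).$$

**Lemma 9.** W.h.p. we can find, in polynomial time, a 0–1 vector $y$ with $\Psi(y)\lesssim r/\rho$.

*Proof. Step 1: a fractional $y$ suffices.* Minimize $\Psi$ by linear programming. Keep $\sum y_v\partial\Delta_v$ and the total cost fixed, and move to a vertex of the resulting polytope. The columns of its fractional variables are linearly independent.

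Each column has at most one nonzero entry, equal to $\pm1$, in the rows of cells that miss $Z$. Let $n_1$ variables be the only fractional variable in such a row, and let $n_2$ count the other fractional variables. Counting rows gives
$$n_1+n_2\le n_Z+1+n_1+n_2/2,$$
so $n_2\le2(n_Z+1)$.

Round every variable to a nearest integer. Since $e$ is integral, each of the first $n_1$ variables moves by at most the absolute residual in its row. As $\Psi$ is 9-Lipschitz in each variable, the new value is at most $10\min\Psi+9(n_Z+1)$.

*Step 2: two families of moves that nearly cancel.* Condition on the copy in Lemma 8. This fixes $\nu$ and the index set $U$. The original blocks of $U$ remain independent, each conditioned only on being critical.

Consider the standard blocks of $U$ whose first four railcars $(a,b,c,d)$ have some type and which display $(a,b),(c,d)$. By (2), we can thin them independently so that their quadruples have a constant intensity $\kappa$ on the set of typed quadruples with $|(b-a)-(d-c)|\le3\varepsilon$. The number of standard blocks in $U$ is w.o.p. at least half its mean, so we can take $\kappa\gtrsim t$.

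Put $\tau=1/(r\rho^6)$. Let $\mathcal A$ consist of the retained blocks with
$$\nu((a,b))-\nu((c,d))\in[\tau,2\tau],$$
and let $\mathcal A'$ consist of those for which this difference lies in $[-2\tau,-\tau]$. Both conditions imply $|(b-a)-(d-c)|\le3\varepsilon$. Associate with each of these blocks the move $v$ from its gap of larger $\nu$-measure to the other displayed gap, and put
$$S=\sum_{v\in\mathcal A\cup\mathcal A'}\Delta_v.$$

Fix a type and the position $z$ of one of the four ends. Membership in either family confines a signed sum of the other three values of $F_\nu$ to an interval of length $\tau$. This interval lies within $O(\varepsilon)$ of the value corresponding to $b-a=d-c$. The signed sum of the three positions themselves has a $Q^2$-Lipschitz density. At that value the density is $Q\phi(z)$, with $\phi(z)\in[1/2,3/4]$. By smoothness, this end has intensity
$$n_0\,\phi(z)\,\big(1+O(\rho^{-13})\big),\qquad n_0=\kappa\tau/Q^2\gtrsim r^2\rho^{-14},$$
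in each family.

The two families give opposite steps of $S$, and there are $Q$ types. So an increment of $S$ over an arc of length at most $\varepsilon$ has mean $O(n_0\varepsilon\rho^{-9})$ and variance $O(Qn_0\varepsilon)$. Bernstein's inequality and a grid of arcs show that w.o.p.
$$\operatorname{osc}_\varepsilon S\lesssim n_0/(r\rho^9),\qquad|\mathcal A\cup\mathcal A'|\le3n_0,\tag{8}$$
and that every open arc of length $w_1$ contains the end $a$ of at least $n_0w_1/4$ members of $\mathcal A$.

Call a move *unavailable* if $x^*$ does not give weight one to its initial gap. All other moves are flips. By (1) and Lemma 8,
$$\sum_{B,g}x^*_{B,g}\big(\max_{g'}\nu(g')-\nu(g)\big)\le1+\Phi(\mu)-\Phi(\nu)\lesssim r\rho^{-26}.$$
An unavailable move belongs to a fractional block or contributes at least $\tau$ to this sum. Hence the number $n_3$ of unavailable moves is $\lesssim r^2\rho^{-20}$.

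*Step 3: the fractional solution.* Fix the train and the two families; only $e$ is now random. Put
$$\theta=\frac{4\rho}{n_0w_1}=\frac{4r\rho^5}{n_0}\lesssim\frac{\rho^{19}}r.$$
Call a cell *long* if it is longer than $w_1$. For a long cell $i$, let $\mathcal A_i$ be the members of $\mathcal A$ with $a$ in its interior. Then $\theta|\mathcal A_i|\ge\rho$. The average of $\partial\Delta_v$ over $\mathcal A_i$ is the $i$th unit vector plus a vector $\zeta_i$. This vector is supported on cells meeting $Z$, and $\|\zeta_i\|_1\le3$.

Provisionally put $y_v=\theta-e_i/|\mathcal A_i|$ on each $\mathcal A_i$, $y_v=\theta$ on the rest of $\mathcal A\cup\mathcal A'$, and $y_v=0$ elsewhere. Then
$$e+\sum_vy_v\partial\Delta_v=\theta\,\partial S+e^{\rm short}-\sum_{i\text{ long}}e_i\zeta_i,$$
where $e^{\rm short}$ is the restriction of $e$ to the cells that are not long.

By (8), the first term has $\ell_1$-norm $\lesssim r/\rho^4$. The other two terms are supported on $\lesssim r/\rho^2$ fixed coordinates, by Lemma 6(b),(c) and the bound on $n_Z$. By (7), each has expected squared $\ell_2$-norm $\lesssim r$. So each has expected $\ell_1$-norm $\lesssim r/\rho$.

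Next, in the definition of $y$, truncate each $e_i$ to $[-\rho,\rho]$. This ensures $0\le y_v\le2\theta<1$. It adds at most $4\|e\|_2^2/\rho$ to the norm, which has expectation $\lesssim r/\rho$. Finally, set $y_v=0$ for the unavailable moves. This adds at most $8\theta n_3\lesssim r/\rho$.

Flips have nonnegative cost, so the total cost is at most $2\theta\big(\int S\,d\mu+5\varepsilon n_3\big)$. By (3) and (8),
$$\int S\,d\mu\le\int S\,d\nu+2\operatorname{osc}_\varepsilon S\lesssim n_0\tau.$$
The cost term of $\Psi$ is therefore $\lesssim r\theta n_0\tau+\theta n_3\lesssim r/\rho$. Thus $\mathbb E\min\Psi\lesssim r/\rho$, and Markov's inequality completes the proof. ∎

### F. Removing the Remaining Errors

**Lemma 10.** Assume the conclusions of Lemma 3. Let $x_1$ be an integral core selection. Let $G$ be a right-continuous integer step function with total variation $\lesssim r/\rho$ and $\int G\,dz\le-\eta/2$. In polynomial time, changing only blocks of margin at most $12\varepsilon$, we can find an integral selection $x_2$ with $f_{x_2}\le f_{x_1}-G$.

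*Proof.* We use pivots with $s=20\varepsilon$. They lie outside $U$, so they currently choose their longest gaps. Switching a right or left $(z,h,s)$-pivot to its other displayed gap changes the load by at most
$$\mathbf 1_{[z-h-s,z)}-\mathbf 1_{[z,z+h)}\qquad\text{or}\qquad\mathbf 1_{[z,z+h+s)}-\mathbf 1_{[z-h,z)},$$
respectively. A right pivot with $h=\beta$ and a left pivot with $h=\alpha-s$ together change it by at most
$$\mathbf 1_{[z-\beta-s,\,z-\alpha+s)}-\mathbf 1_{[z+\alpha,\,z+\beta)}.$$
This moves one unit of load from an arc to its mirror image in $z$, lengthened by $2s$. For an arc of length at most $\ell/50$, we may put $z$ at any distance $d\in[1.02\ell,1.08\ell]$ before its center. The center then moves back by $2d$.

Perform such moves in pairs, with $d+d'$ prescribed in $[2.08\ell,2.12\ell]$. We may choose $d$ among $\gtrsim r$ values in $[1.04\ell,1.06\ell]$, spaced $s$ apart. Both reflection points shift by $s$ from one value to the next. So a given block is a candidate pivot for at most four values. As long as $\lesssim r/\rho$ blocks have been used, some value has only unused candidates, and four distinct pivots can be chosen.

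With $\lceil13/\ell\rceil$ pairs of moves, an arc of length at most $\ell/100$ can be carried to any prescribed center. Its length grows by a fixed amount $s'\lesssim1/r$.

If $G\le0$, there is nothing to do. Otherwise write its positive and negative parts as sums of $\lesssim r/\rho$ indicators of half-open arcs, called *excesses* and *holes*. Repeatedly carry a piece of an excess to the beginning of the unused part of a hole. Take the longest piece, up to $\ell/100$, that will fit. Discard a hole when at most $s'$ of it remains.

Each step finishes an excess, finishes a hole, or carries length $\ell/100$. There are therefore $\lesssim r/\rho$ steps, using $\lesssim r/\rho$ blocks. The wasted length is $\lesssim1/\rho$, hence less than $\eta/2$. So the holes suffice for all excesses, and the total change in load is at most $-G$. ∎

### G. The Algorithm

**Algorithm 1: LP-Rounding-TMP.**

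1. Compute $k=\lceil\lambda\rceil$ and draw the positions of the railcars.
2. Solve $\mathrm{LP}(J)$ for a vertex $x^*$ and a dual optimum $\mu$.
3. Find the peaks, and draw $x_0$ and $T$.
4. Apply the flips of Lemma 9 to $x_0$, obtaining $x_1$.
5. Form the function $G$ in (9) below, and obtain $x_2$ from Lemma 10.
6. If $f_{x_2}\le k$, $f_{x_2}(0)<k$ and $\mathcal G$ is connected, return the placement of Lemma 1. Otherwise, or if an earlier step could not be completed, report failure.

Real positions are only a convenience. Truncating them to $O(\log n)$ bits w.h.p. preserves the order, $U$, the peaks and the flips, and it leaves Lemma 3 valid. The parameters can be taken rational.

*Proof of Theorem 2.* Every step takes polynomial time, and any returned solution is optimal by Lemma 1. Assume the conclusions of Lemmas 3–9. We show that the algorithm succeeds.

*The load.* Let $R$ equal $H_{x_1}(p_i)-T(p_i)$ on $[p_i,p_{i+1})$. By Lemma 9, its total variation is $\lesssim r/\rho$. The measure $\mu$ is supported on peaks, and $\int(H_{x_0}-H_{x^*})\,d\mu=0$ by complementary slackness. Hence
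$$\int R\,d\mu=\sum_vy_v\operatorname{cost}(v)+\int(H_{x^*}-T)\,d\mu.$$
The first term is $\lesssim1/\rho$. Every arc of length $\varepsilon$ contains a railcar of $U$, as pivots with $s=\varepsilon$ show. So each run has $\mu$-measure at most $2\varepsilon$. The second term is therefore centered with variance at most $2\varepsilon$, and w.h.p. $\int R\,d\mu\lesssim1/\rho$.

Write $R$ as a constant plus a sum of $\lesssim r/\rho$ indicators of half-open arcs. Extend each arc by $2\varepsilon$ at both ends, obtaining $R^+$. Then $R^+(q)\ge R(p)$ whenever $\operatorname{dist}(p,q)\le\varepsilon$. Since $\mu\in\mathcal K$, we also have $\int R^+dz\lesssim1/\rho$.

Let $Y$ be the union of $[-2\varepsilon,2\varepsilon)$ and the arcs $[p-2w_0,p+2w_0)$, where $p$ ranges over the peaks in the pairs of Lemma 6(b) and the railcars of the blocks in Lemma 6(d). Put
$$G=R^+-\mathbf 1_J+\mathbf 1_Y.\tag{9}$$
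This function satisfies the assumptions of Lemma 10. By Lemma 7 and $T\le k$, every railcar $q$ satisfies $H_{x_1}(q)\le k+R^+(q)$, strictly if $q$ is not a peak. Thus $f_{x_2}\le k$. Moreover, every *full* railcar, meaning one of load $k$, is a peak outside $Y$. The first railcar after $0$ lies in $Y$, so $f_{x_2}(0)<k$.

*Connectivity.* If no railcar is full, there is only one free interval. Otherwise the ends of the free intervals are full railcars. By the choice of $Y$, each free interval is either *short*, of length less than $w_0$, or *long*, of length more than $w_1$.

Cut $\mathbb T$ into equal grid arcs of length between $w_1/4$ and $w_1/3$. Each contains a railcar by Lemma 3(d), so a grid arc without a peak is free. Hence all but a fraction $\lesssim\rho^{-4}$ of the grid arcs are free.

Take two free grid arcs such that every arc from the first to the second has length in $[\ell,1.2\ell]$. By Lemma 3(d), some block displays a single gap between them. Its margin exceeds $\ell/10$, so $x_2$ still chooses this gap. The block therefore joins the two corresponding free intervals in $\mathcal G$.

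Any two free grid arcs within $\ell/10$ of each other have a common neighbor of this kind. Also, every arc of length $\ell/20$ contains a free grid arc. So all free grid arcs, and with them all long free intervals, belong to one component.

Any other component has only short free intervals. Both ends of each of its spans are then within $w_0$ of a full railcar. For a block of size at least two, the choice of $Y$ excludes this. So all its spans are single points. Its free intervals have total length $\lesssim rw_0$, which is less than 1. The component does not cover $\mathbb T$, contrary to Lemma 1. Hence $\mathcal G$ is connected. ∎

## IV. Results for Typical Trains

**Corollary 11.** In each of the following models, with probability tending to one as $n\to\infty$, we have $k_{\rm opt}=\lceil\lambda\rceil$ and Algorithm 1 returns an optimal solution.

(a) The instance is uniform among all partitions of $[n]$.

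(b) Each railcar independently receives one of $t_0$ equally likely destinations, where $n^{1-\delta/2}\le t_0\le n$.

*Proof.* Given the block sizes, both models are random trains, so it suffices to check the size conditions. With probability tending to one, a uniform partition has $(1+o(1))n/\ln n$ blocks, all of size $O(\ln n)$ [18]. Then $(1-o(1))n$ railcars lie in blocks of size at least four, and there are $\Omega(t)$ such blocks. In (b), bounded differences and Chernoff bounds show that $\Omega(t_0)$ blocks have size at least four and that all sizes are $O(n/t_0+\ln n)$. ∎

Write $h_m=\sum_{i\le m}1/i$ and $h'_m=\sum_{i\le m}1/i^2$, and let $m_B$ be the size of block $B$.

**Corollary 12.** For random trains satisfying the size conditions of Theorem 2,
$$\frac{k_{\rm opt}-\sum_B(1-h_{m_B}/m_B)}{\big(\sum_B\sigma^2_{m_B}\big)^{1/2}},\qquad\text{where }\sigma_m^2=\frac{mh'_m-h_m^2}{m^2(m+1)},$$
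converges in law to a standard normal variable as $t\to\infty$.

*Proof.* By (1), (3) and Lemma 4, w.o.p.
$$0\le\lambda-\int W\,dz\le\operatorname{osc}_\varepsilon W\lesssim r.$$
Hence w.h.p. $k_{\rm opt}=\sum_B(1-g_B)+O(t^{0.34})$, where $g_B$ is the largest gap length of $B$.

For a block of size $m$, this length is distributed as the maximum of $m$ independent exponential variables divided by their sum. The ratio is independent of the sum. It follows that its mean is $h_m/m$ and its variance is $\sigma_m^2$. The $g_B$ are independent and bounded, and their total variance is $\gtrsim t$. Lindeberg's theorem applies, and the error term is negligible. ∎

For example, a random train with four railcars per destination needs $(23/48+o(1))\,t$ tracks, with probability tending to one.

## V. Conclusions

Although the TMP is NP-hard, almost all of its instances can be solved exactly in polynomial time, with a linear programming certificate of optimality. When Algorithm 1 reports failure, the dynamic program of [6] can be run instead. The combination is exact on every input.

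The result is asymptotic. The constant $\delta$ is small and the threshold on $t$ is very large, so the proof makes no prediction for instances of the size tested in [6]. It does not cover blocks with more than $t^\delta$ railcars, or trains in which fewer than $t^{1-\delta}$ blocks have at least four. Whether typical trains in those ranges can also be marshalled optimally in polynomial time is left open.
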